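\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{examp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\lm}{lm}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\pre}{pre}
\newcommand{\mat}[4]{\bigl(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\bigr)}

\title{Two-Move Concurrent Games Compute\\ All Healthy Semi-Algebraic Transformers}
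\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study zero-sum games on finite graphs in which two players move at the same time and may randomize. When some states are exits that carry payoffs, the value of the game is a function of these payoffs. If the value does not depend on what the plays that never exit are worth, this function is semi-algebraic and \emph{healthy}: it is monotone, and it commutes with increasing affine changes of scale.

We prove that one kind of state generates all such functions. Every healthy function that is semi-algebraic over the rationals is exactly the value of a finite \emph{deterministic} game in which each player has \emph{two moves} at each state. For real coefficients it suffices to add biased coins. The games have cycles, and we give no bound on their size.

It follows that every finite concurrent game can be replaced by one with two moves per player, in such a way that every formula of the quantitative $\mu$-calculus keeps its value, after a fixed translation of the predecessor operators. Cycles that the players can follow forever cannot be dropped from the main theorem: we exhibit a healthy, piecewise rational function that is the value of no finite stopping game, whatever its number of moves.
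\end{abstract}

\section{Introduction}

In a \emph{concurrent game}, two players repeatedly pick moves without seeing each other's choice, and the pair of moves selects a distribution over a finite set of states. What a player can achieve in one round from a state $s$ is summarized by a \emph{valuation transformer}: the map that sends a valuation $k$ of the successors to the optimal expectation $\Pre_1(k)(s)$. De Alfaro, Majumdar, Raman and Stoelinga \cite{dAMRS} showed that it is these transformers, rather than the moves or the distributions behind them, that determine which states the quantitative $\mu$-calculus can tell apart. They also noted that the transformers are definable in the theory of the reals, and used this to compute their metrics.

If moves matter only through the transformer, it is natural to ask how many moves a game needs. For turn-based games the answer is two. A choice among many moves can be spread over several rounds, and a rational lottery can be made of fair coins \cite{ZP}. For concurrent games this argument breaks down, because a player who announces a move one bit at a time shows the early bits to the opponent. The number of moves is thus carried as a separate parameter in the analysis of these games (see, e.g., \cite{HKLMT}). We know of no earlier exact simulation of a general $3\times3$ matrix game by $2\times 2$ games.

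We show that two moves are enough, and we determine exactly what they can express. Consider a game with $n$ exits, and view its value as a function $f$ of the $n$ exit payoffs. We ask that the value be unaffected by the payoff given to endless plays, so that the game can be used as a component in a larger one. Then $f$ is monotone and satisfies $f(\alpha k+\beta)=\alpha f(k)+\beta$ for $\alpha\geq 0$. Borrowing a term from program semantics \cite{MM}, we call such a function \emph{healthy}. It is also semi-algebraic, as has been exploited since \cite{BK}. Our main result (Theorem~\ref{thm-main}) is that every healthy function that is semi-algebraic over $\Q$ is computed by a finite deterministic game with two moves per player. With biased coins, real coefficients are allowed too.

The value of an $m\times m$ matrix game is one such function. So is the value of a team whose members cannot correlate their moves, and so is the worst-case expectation over a semi-algebraic set of distributions. All of them can be assembled from $2\times2$ games. In particular, every concurrent game has a two-move form that preserves the values of all formulas of the quantitative $\mu$-calculus, once each predecessor operator is translated into a reachability formula. Equivalently, the value of the $2\times2$ game, together with fixpoints, is a complete connective for the healthy functions that are semi-algebraic over $\Q$.

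The closest earlier results represent transformers by games with infinitely many moves. Kolokoltsov \cite{Kol} did so for monotone maps that commute with adding constants. Akian, Gaubert and Hochart \cite{AGH} did so for healthy maps, and obtained finite games only as approximations, with a number of moves that grows with the precision. Piecewise linear maps correspond to finite turn-based games \cite{AGS}. Games with semi-algebraic transformers were studied in \cite{BGV} as an extension of finite games. For single numbers rather than functions, Asadi and Chatterjee \cite{AC} show that values of absorbing recursive games express all real algebraic numbers. Our representation is exact at all payoffs simultaneously, and it uses one fixed gate.

The obstacle is monotonicity. It is easy to describe a semi-algebraic function with sums and products if one may subtract. In a game, however, the value of \emph{every} state is monotone and non-expansive in the payoffs, and the partial derivatives of $f$ may vanish at very different rates. We proceed in three stages. First, we give four rules that describe what two-move games can compute at a single point, whose coordinates may be infinitesimal. Second, we prove that the rules can reproduce every positive linear relation among the differentials of the coordinates. This is the core of the paper; it removes the different orders of magnitude in the relation one at a time. Third, we combine finitely many of these local games into one.

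\section{Games and Transformers}

For vectors, $x\leq y$ and $x<y$ mean that the inequality holds in every coordinate. Adding a scalar to a vector adds it to every coordinate. A finite family \emph{positively spans} a real vector space if every vector is a non-negative combination of it. The coefficients can then be taken strictly positive, and rational if all the data are rational. The property survives small perturbations within the space.

We write $\val A$ for the value of the matrix game $A$ in mixed moves, the row player maximizing. If both diagonal entries are larger than both other entries, or both are smaller, then
\begin{equation}\label{eq-val}
 \val\mat abcd=\frac{ad-bc}{a+d-b-c}.
\end{equation}

\subsection{Games with Exits}

A \emph{game structure} has a finite set $S$ of states, finite non-empty sets of moves for both players at each state, and a distribution $\delta(s,a_1,a_2)$ over $S$ for each state and pair of moves. For $v:S\to\R$, the number $\Pre_1(v)(s)$ is the value of the matrix with entries $\sum_t\delta(s,a_1,a_2)(t)\,v(t)$.

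A \emph{game with exits} is a game structure with distinguished \emph{exits} $e_1,\dots,e_n$ and an \emph{output} state $o$. A \emph{solution} for the input $k\in\R^n$ is a map $v:S\to\R$ with $v(e_i)=k_i$ for all $i$, and $v(s)=\Pre_1(v)(s)$ at all other states. By the Knaster--Tarski theorem, there are a least and a greatest solution with values in any closed interval containing the $k_i$. If $v$ is a solution for $k$, then $\alpha v+\beta$ is a solution for $\alpha k+\beta$, for all $\alpha\geq0$.

\begin{defi}
A game \emph{computes} $f:\R^n\to\R$ if $v(o)=f(k)$ for every input $k$ and every solution $v$ for $k$. The function $f$ is \emph{healthy} if it is monotone and $f(\alpha k+\beta)=\alpha f(k)+\beta$ for all $\alpha\geq0$ and $\beta\in\R$. It is \emph{semi-algebraic} (\emph{over $\Q$}) if its graph is a finite Boolean combination of polynomial inequalities (with rational coefficients).
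\end{defi}

For $k\in[0,1]^n$, the least and the greatest solution in $[0,1]$ are the values of the game when endless plays pay $0$ and $1$, respectively \cite{Ev,dAM}. So a game that computes $f$ has value $f(k)$ however endless plays are scored in $[0,1]$.

\smallskip\noindent{\bf Binary games.}
A game is \emph{binary} if it is deterministic and each player has two moves at each state that is not an exit. Every equation then has the form
\[
 v(s)=\val\mat{v(s_{11})}{v(s_{12})}{v(s_{21})}{v(s_{22})}.
\]
The matrices $\mat aabb$, $\mat abab$ and $\mat abba$ give $\max(a,b)$, $\min(a,b)$ and $(a+b)/2$. A \emph{binary game with coins} may also have states with equation $v(s)=\lambda v(s_1)+(1-\lambda)v(s_2)$, for a real \emph{bias} $\lambda\in(0,1)$. A coin with rational bias is computed by a binary game: toss fair coins and use rejection sampling.

\begin{examp}
The following functions are healthy and semi-algebraic: the value of a matrix as a function of its entries; the team value $\max_{p,q}\min_l\sum_{i,j}p_iq_jk_{ijl}$, where $p$ and $q$ range over distributions; and $\inf_{p\in\Pi}\sum_ip_ik_i$, for a non-empty semi-algebraic set $\Pi$ of distributions.
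\end{examp}

\subsection{Real Closed Fields}

All fields below are real closed and contain $\R$; our reference is \cite{BCR}. Semi-algebraic sets and functions, and solutions of games, make sense over each of them, and first-order statements transfer between them by Tarski's theorem. The \emph{type} of $x\in K^n$ is the collection of real semi-algebraic sets whose extension to $K$ contains $x$.

We write $u\preceq v$ if $|u|\leq N|v|$ for some $N\in\N$, and $u\prec v$ if $N|u|<|v|$ for all $N\in\N$. We write $u\asymp v$ if $u\preceq v\preceq u$. An element $u\preceq1$ is \emph{bounded}, and an element $u\prec1$ is \emph{infinitesimal}. A bounded $u$ differs by an infinitesimal from a unique real number $\st u$.

A \emph{Nash germ} is a germ of a function that is analytic and semi-algebraic. We use the following facts \cite[Ch.~8]{BCR}.
\begin{enumerate}[$\bullet$]
\item The Nash germs at $0$ are the formal power series that are algebraic over the polynomials. They are closed under derivatives, composition and implicit functions. A germ that vanishes on a coordinate subspace lies in the ideal generated by the corresponding coordinates.
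\item They form the henselization of the ring of rational germs. Hence every Nash germ in variables $r$ is a quotient $A(r,w)/B(r,w)$ of polynomials, with $B(0,w(0))\neq0$, where the Nash germ $w$ is a \emph{simple root}: $Q(r,w)=0$ for a polynomial $Q$ with $\partial_wQ(0,w(0))\neq0$.
\item A Nash germ at $y^\circ$ can be evaluated at every $y\in K^n$ with $\st y=y^\circ$, and the $\R$-linear derivations of $K$ obey the chain rule for it.
\end{enumerate}

\section{Universality}

Our aim is to build, for a healthy semi-algebraic $f$, a game that computes it. It is enough to get the \emph{sign} of $f$ right. A \emph{test} is a binary game with coins that has an additional exit $e_0$. It \emph{accepts} $x$ if $v(o)>0$ for every solution with $v(e_0)=0$ and $(v(e_1),\dots,v(e_n))=x$. It \emph{rejects} $x$ if $v(o)<0$ for every such solution. The accepted points and the rejected points form two semi-algebraic sets, each closed under positive scaling.

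Suppose that
\begin{equation}\label{eq-goal}
 \text{a test accepts all $x$ with $f(x)>0$, and rejects all $x$ with $f(x)<0$.}
\end{equation}
We \emph{close} the test by redirecting to $o$ all transitions into $e_0$. Let $v$ be a solution of the closed game for $k$, and let $t=v(o)$. Then $v-t$ is a solution of the test with $0$ at $e_0$, with input $k-t$, and with output $0$. Hence $f(k-t)=0$, that is, $t=f(k)$. So the closed game computes $f$. We now construct a test as in (\ref{eq-goal}).

\subsection{Derivations}

\begin{defi}
For a field $K$, let $X\vdash u$ be the least relation between finite subsets and elements of $K$ such that: $X\vdash x$ for $x\in X$; if $Y\vdash u$ and $X\vdash y$ for all $y\in Y$, then $X\vdash u$; and the following rules hold.
\begin{enumerate}[$\bullet$]
\item {\bf (lin)} $\{a,b\}\vdash a+b$, and $\{a\}\vdash\lambda a$ for every real $\lambda>0$.
\item {\bf (val)} $\{a,b,c,d\}\vdash\val\mat abcd$.
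\item {\bf (mul)} $\{x,y,z\}\vdash -yz/x$, if $y,z\preceq x$, and either $x<0<y,z$ or $y,z<0<x$.
\item {\bf (loop)} $X\vdash u$, if $u\neq0$ and $\{x-u\mid x\in X\}\cup\{-u\}\vdash0$.
\end{enumerate}
\end{defi}

The rules are invariant under multiplication by any non-zero element of $K$; for negative elements, use $-\val A=\val(-A^T)$. The element $0$ is not derivable for free. By the next lemma, a derivation of $0$ from the coordinates of $w$ yields a test that accepts all points above $w$ and rejects all points below $w$.

\begin{lem}\label{lem-sound}
If $\{w_1,\dots,w_n\}\vdash u$ in $K$, there are a test and a real $c>0$ with the following property. For every solution $v$ over an extension of $K$, with $v(e_0)=0$ and input $x$,
\[
 x>w\ \Longrightarrow\ v(o)>cu,\qquad\qquad x<w\ \Longrightarrow\ v(o)<cu .
\]
If the derivation uses only rational $\lambda$, then $c$ and all biases are rational.
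\end{lem}

\begin{proof}
We use induction on the derivation. The constant $c$ can be lowered by mixing the output with $e_0$ through a coin. So several tests can be given a common constant, and plugged into the exits of another test. Multiplication by $\lambda$ only changes $c$. A sum is obtained by averaging, and (val) by one binary state.

For (mul), scale $y$ and $z$ by a small rational so that $|y|+|z|<|x|$. Then $x'=x+y+z$ has the sign of $x$, and $\val\mat y{x'}0z=-yz/x$ by (\ref{eq-val}). We use $e_0$ for the entry $0$. Formula (\ref{eq-val}) is valid near this matrix, and has a positive derivative in the entry $y$. By monotonicity, the value therefore rises strictly when the entries $y,x',z$ all rise, and falls strictly when they all fall.

For (loop), take the test for the premise and close it. Use $e_i$ as the exit that stood for $w_i-u$, and use the new $e_0$ as the exit that stood for $-u$. Let $v$ be a solution with $v(e_0)=0$ and input $x>w$, and suppose that $t=v(o)\leq u$. Then $v-t$ is a solution of the old test, with inputs $(x-t,-t)$ and output $0$. Choose $\kappa$ close to $1$ with $(\kappa-1)u>0$. Then $(x-t,-t)>\kappa\,(w-u,-u)$, so the solution $(v-t)/\kappa$ must have positive output, a contradiction. Thus $v(o)>u$. The case $x<w$ is symmetrical, and we can take $c=1$.
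\end{proof}

\paragraph{Derived rules.}
Fix $X$, and let $\cC=\{u\mid X\vdash u\}$. A \emph{pair} is a couple $(P,N)$ of positive elements with $P\in\cC$ and $-N\in\cC$. Its \emph{ratio} is $P/N$. Pairs let us handle quotients that are too steep to be values of states.

\begin{lem}\label{lem-prod}
For any two pairs there is a pair whose ratio is the product of their ratios. Its members are products of integer powers of the four given members. Its smaller member is at most the least of the four, and its larger member is at most the greatest.
\end{lem}

\begin{proof}
Let the pairs be $(P_1,N_1)$ and $(P_2,N_2)$, with the greatest member in the first. By (mul) we can take $(P_1P_2/N_1,\,N_2)$ if this member is $N_1$, and $(P_2,\,N_1N_2/P_1)$ if it is $P_1$.
\end{proof}

\begin{lem}\label{lem-smooth}
Let $y_1,\dots,y_m\in\cC$ and $s>0$ be such that $y/s$ is bounded and $y^\circ=\st(y/s)\neq0$. Let $F$ be a Nash germ at $y^\circ$, homogeneous of degree one, with $\partial_jF(y^\circ)>0$ for all $j$. Then $F(y):=sF(y/s)$ belongs to $\cC$.
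\end{lem}

\begin{proof}
Let $\bar y=\sum_jy_j$. For $u\in K$ put
\[
 \|u\|=\inf\{C>0\mid C\bar y+u\in\cC\text{ and }C\bar y-u\in\cC\}.
\]
By (lin), this is a seminorm with values in $[0,\infty]$, we have $\|y_j\|\leq1$, and
\begin{equation}\label{eq-absorb}
 \textstyle\sum_j\lambda_jy_j+u\in\cC\qquad\text{whenever all }\lambda_j>\|u\|.
\end{equation}
Apply (val) to the matrices $C\bar y+A$ and $C\bar y-A^T$. This gives $\|\val A\|\leq\max_{i,j}\|A_{ij}\|$ for every $2\times2$ matrix $A$. For $|a|,|b|<N$, formula (\ref{eq-val}) gives
\[
 \val\begin{pmatrix}N+a+b&-N+a-b\\-N-a+b&N-a-b\end{pmatrix}=-\frac{ab}N .
\]
Replacing $(a,b,N)$ by $(\delta a,\delta b,\delta^2N)$, for a real $\delta>0$, we obtain
\begin{equation}\label{eq-cost}
 \|ab/N\|\leq\delta^2\|N\|+\delta\|a\|+\delta\|b\|\qquad\text{whenever }|a|,|b|<\delta N .
\end{equation}

Fix a real linear form $N$ with $N(y^\circ)>0$. Let $\cR$ be the set of Nash germs $g$ at $y^\circ$, homogeneous of degree zero, such that
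\[
 \|(Ng)(y)-\nabla(Ng)(y^\circ)\cdot y\|=0 .
\]
By (\ref{eq-absorb}), the lemma holds for $F$ if $F/N\in\cR$.

The set $\cR$ is a vector space that contains $1$ and the coordinates divided by $N$. Suppose that $g,h\in\cR$ vanish at $y^\circ$, and that $l\in\cR$ is positive there. Then (\ref{eq-cost}) applies to $(Ng)(Nh)/(Nl)$ for every $\delta>0$, and this germ has gradient $0$. So $gh/l\in\cR$. Hence $\cR$ is a ring. Since $1/(1+g)=1-g+g^2/(1+g)$, it contains the inverses of its members that do not vanish at $y^\circ$. This proves the lemma, for every $X$, when $F$ is a rational germ.

It remains to show that $\cR$ contains every simple root $w$, taken in the affine chart $N=1$. Let $G=Nw-\nabla(Nw)(y^\circ)\cdot y$. By Euler's identity, $G(y^\circ)=0$. Let $\ell$ be a linear form with positive coefficients of sum less than $1$, and with $\ell(y^\circ)\neq0$. Put $H=\ell\pm G$. As $w$ is a simple root, $u=H(y)$ solves an equation $\Phi(y,u)=0$, where $\Phi$ is a rational germ, homogeneous of degree one, with $\partial_u\Phi=-1$ at the base point. There, $\partial_j\Phi=\partial_jH=\ell_j$. In the variables $(y-u,-u)$, the partial derivatives of $\Phi$ are the $\ell_j$ and $1-\sum_j\ell_j$, which are all positive. By the rational case,
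\[
 \{y_1-u,\dots,y_m-u,-u\}\vdash0 .
\]
Since $u\neq0$, rule (loop) gives $\ell(y)\pm G(y)\in\cC$. The form $\ell$ can be arbitrarily small, so $\|G(y)\|=0$ and $w\in\cR$.
\end{proof}

We will apply Lemma~\ref{lem-smooth} to the following germs.

\begin{lem}\label{lem-cone}
Let $\Theta_1,\dots,\Theta_m$ be Nash germs at $0\in\R^p$ whose \emph{jets} $c_j=(\Theta_j(0),\nabla\Theta_j(0))$ span $\R^{p+1}$, and let $\sum_j\lambda_jc_j=0$. There is a Nash germ $F$ at $\Theta(0)$, homogeneous of degree one, with $F\circ\Theta=0$ and $\nabla F(\Theta(0))=\lambda$.
\end{lem}

\begin{proof}
The map $(s,\xi)\mapsto s\Theta(\xi)$ is an immersion at $(1,0)$. So some $p+1$ of the coordinates of $\R^m$ are local coordinates on its image. Let $R(y)$ be the point of the image that agrees with $y$ in these coordinates. The map $R$ is Nash and homogeneous. Put $F(y)=\lambda\cdot(y-R(y))$. Its gradient is $\lambda$, because $\lambda$ is orthogonal to the tangent space of the image.
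\end{proof}

\begin{lem}\label{lem-power}
If $(P,N)$ is a pair and $q\geq1$ is rational, there is a pair with ratio $(P/N)^q$. Its members are products of rational powers of $P$ and $N$, and are at most $\max(P,N)$.
\end{lem}

\begin{proof}
Let $q=m/l>1$. By symmetry we may assume $P\leq N$. It suffices to derive $u=P^qN^{1-q}$. If $P\asymp N$, Lemma~\ref{lem-smooth} does so.

Let $P\prec N$, and put $Y=P-u$ and $Z=N+u$. By (loop), it suffices to derive $0$ from $\{Y,-Z,-u\}$; from now on, pairs refer to this set. The elements $\xi_1=u/Y$ and $\xi_2=Y/Z$ are infinitesimal. The equation $P^m=u^lN^{m-l}$ reads
\[
 \rho:=\xi_1^{-l}\xi_2^{m-l}=h(\xi),\qquad\text{where}\quad h(\xi)=(1-\xi_1\xi_2)^{m-l}(1+\xi_1)^{-m}.
\]
The pairs $(Y,u)$ and $(Y,Z)$ have ratios $\xi_1^{-1}$ and $\xi_2$. So Lemma~\ref{lem-prod} gives four pairs with ratios $\rho\xi_1^{\pm1}$ and $\rho\xi_2^{\pm1}$. Their product is a pair $(P_0,N_0)$ with ratio $\rho^4\asymp1$, so both $P_0$ and $N_0$ are $\preceq$ all eight members. By (mul) we derive $P_0\rho\xi_i$ and $-N_0\xi_i/\rho$, for $i=1,2$. Together with $P_0$ and $-N_0$, we have derived the coordinates of $N_0\Theta(\xi)$, where
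\[
 \Theta=(h^4,\ -1,\ h^5\xi_1,\ h^5\xi_2,\ -\xi_1/h,\ -\xi_2/h).
\]
The six jets are $(1,4\nabla h(0))$, $(-1,0,0)$, $(0,\pm1,0)$ and $(0,0,\pm1)$. They positively span $\R^3$. Lemmas~\ref{lem-cone} and~\ref{lem-smooth} now derive $0$.
\end{proof}

\subsection{Coordinates}

Let $K$ have finite transcendence degree $d$ over $\R$, and let $b=(b_1,\dots,b_d)$ be a transcendence basis of positive elements. A \emph{monomial} is a product of rational powers of the $b_k$. Let $\cA=\cA(b)$ be the ring of values of Nash germs at tuples of bounded monomials. It is closed under composition with Nash germs, and its units are its elements with non-zero standard part. An element is \emph{regular} if it is a monomial times a unit of $\cA$. Bounded regular elements lie in $\cA$. The derivations $D_k=b_k\,\partial/\partial b_k$ preserve $\cA$.

A \emph{chart} is a tuple $(t,\eta)$ obtained as follows. Take a $\Q$-basis $(t_1,\dots,t_r,u_1,\dots,u_{d-r})$ of the group of monomials, such that the $t_j$ are infinitesimal and the $u_j$ span the monomials that are $\asymp1$. Put $\eta_j=u_j-\st u_j$. In a totally ordered abelian group, finitely many positive elements always lie in the monoid generated by linearly independent positive elements \cite{El}; in a finite-dimensional $\Q$-space these can be taken to be a basis. So any finitely many bounded monomials have the form $t^au^c$, with $a\in\N^r$, in a common chart. Consequently, any finitely many elements of $\cA$ are Nash germs in a common chart. These germs are unique, because a chart is algebraically independent.

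We also use the Abhyankar--Jung theorem, in the following form \cite[Theorems~1.3 and~5.5, Remark~1.4]{PR}. Suppose that a monic polynomial has complex algebraic power series in $(t,\eta)$ as coefficients, and that its discriminant is $t^a$ times a unit. Then its roots are algebraic power series in $(t^{1/q},\eta)$, for some $q\geq1$.

The next lemma follows Jung's method of resolution. It is a weighted relative of the preparation theorems with Lipschitz centers of \cite{Par,CCL}.

\begin{lem}\label{lem-prep}
Let $x_1,\dots,x_d$ be a transcendence basis of $K$, let $\nu_1,\dots,\nu_d\in K$ be positive, and let $U\subseteq K\setminus\{0\}$ be finite. There are a basis $b$ and monomials $W_1\succeq\dots\succeq W_d$ such that:
\begin{enumerate}[\em(1)]
\item all elements of $U$ are regular;
\item the matrix $(\nu_iD_kx_i/W_k)_{i,k}$ has entries in $\cA$ and is invertible over $\cA$;
\item each $b_k$ is either a \emph{unit variable}, with $\st b_k=1$, or a \emph{toric variable}; no non-trivial monomial in the toric variables is $\asymp1$; and the $W_k$ involve only toric variables.
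\end{enumerate}
\end{lem}

\begin{proof}
Write $\partial_j=\partial/\partial x_j$, and let $K_k$ be the real closure of $\R(x_1,\dots,x_k)$ in $K$. We first prove the following claim by induction on $d$, allowing the $\nu_j$ to lie in an extension of $K$.

\emph{After renumbering the pairs $(x_j,\nu_j)$, there is a basis $b$ with $b_k\in K_k$, such that the elements of $U$ and the non-zero $\partial_jb_k$ are regular, and $\partial_jb_k/\nu_j\preceq\partial_kb_k/\nu_k$ for $j\leq k$.}

The case $d=0$ is trivial. Each $u\in U$ is a root of a square-free polynomial over $\R[x]$ with non-zero constant coefficient. Let $\cF\subseteq\R[x]\setminus\{0\}$ be a finite set that contains the $x_j$, contains the leading coefficients, constant coefficients and discriminants of these polynomials, and is closed under non-zero partial derivatives. Choose $Q\in\cF$ and $j$ that maximize $|\partial_jQ|/(\nu_j|Q|)$, and renumber so that $j=d$. Put $b_d=|Q|$ and $\rho=|Q/\partial_dQ|$. The inequalities required for $k=d$ hold by this choice.

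For $F\in\cF$ we have $\rho^i|\partial_d^iF|\leq|F|$ for all $i$. View $F$ as a polynomial in its last variable, with roots in $K_{d-1}[\sqrt{-1}]$. By Taylor's formula, every root $\zeta$ satisfies $|x_d-\zeta|\succeq\rho$. Since $\partial_dQ/Q=\sum_\zeta1/(x_d-\zeta)$, some root $\zeta_0$ of $Q$ has $|x_d-\zeta_0|\asymp\rho$. For $\theta$ equal to $\operatorname{Re}\zeta_0$ or to $\operatorname{Re}\zeta_0+\operatorname{Im}\zeta_0$, we then have $y:=x_d-\theta\asymp\rho$.

Write each root of each $F\in\cF$ as $\zeta=\theta+\alpha+\beta\sqrt{-1}$. Apply the induction hypothesis to $K_{d-1}$, and to the non-zero $\alpha$ and $\beta$ and the leading coefficients of the $F$. This gives $b_1,\dots,b_{d-1}$. Let $\tilde b=(b_1,\dots,b_{d-1},|y|)$. From $|x_d-\zeta|\succeq y$ we get
\[
 |x_d-\zeta|^2=(y-\alpha)^2+\beta^2\asymp\max(y^2,\alpha^2,\beta^2).
\]
Dividing by a monomial of this size leaves a unit of $\cA(\tilde b)$. So every $|x_d-\zeta|$, and hence every $F\in\cF$, is regular for $\tilde b$.

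Let $u\in U$. After division by a large monomial, $u$ is a root of a monic polynomial over $\cA(\tilde b)$ whose discriminant and constant coefficient are regular. In a suitable chart, both have the form $t^a$ times a unit. By the Abhyankar--Jung theorem, the root is a Nash germ in $(t^{1/q},\eta)$. It divides the constant coefficient, so it is a monomial times a unit. Thus $u$ is regular for $\tilde b$.

We now pass from $\tilde b$ to $b=(b_1,\dots,b_d)$. It suffices to show that $y$ is regular for $b$, because then so is everything that is regular for $\tilde b$. Write $|Q|=gV$, with $g$ a $\tilde b$-monomial and $V$ a unit of $\cA(\tilde b)$. Recall that $y\,\partial_dQ/Q\asymp1$.

There is a $b$-monomial $y_1\asymp y$. This is clear if $y$ has the size of a monomial in $b_1,\dots,b_{d-1}$. Otherwise all bounded monomials that involve $y$ are infinitesimal, so $y\,\partial_dV\prec1$. Then $|y|$ has a non-zero exponent in $g\asymp b_d$, and we can solve for it.

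Put $w=|y|/y_1$. Substituting $|y|=y_1w$ into $gV/b_d=1$ gives an equation $G(\xi,w)=1$. Here $\xi$ is a tuple of bounded $b$-monomials, $G$ is a Nash germ, and $w\,\partial_wG=y\,\partial_dQ/Q\asymp1$. By the implicit function theorem, $w$ is a unit of $\cA(b)$. This proves the claim.

Apply the claim with the $\nu_j$ added to $U$, and let $W_k=\nu_kb_k/|\partial_kb_k|$. Then
\[
 W_k\,\frac{db_k}{b_k}=\sum_{j\leq k}\frac{\nu_k\,\partial_jb_k}{\nu_j\,|\partial_kb_k|}\;\nu_j\,dx_j .
\]
The coefficients are bounded, and regular or zero, and the diagonal ones are $\pm1$. So the forms $\nu_j\,dx_j$ and the forms $W_k\,db_k/b_k$ generate the same $\cA$-module, which is (2).

Reorder $b$ so that $W_1\succeq\dots\succeq W_d$. For $k=1,\dots,d$ in turn, if $b_k$ has the size of a monomial in $b_1,\dots,b_{k-1}$, divide it by that monomial and by a real constant, so that $\st b_k=1$. This changes the forms $W_k\,db_k/b_k$ by a unitriangular matrix over $\cA$. It changes neither $\cA$ nor the regular elements. Finally, replace each $W_k$ by the monomial in the toric variables that has the same size.
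\end{proof}

From now on $b$ is as in Lemma~\ref{lem-prep}, and \emph{monomial} means a monomial in the toric variables. These monomials are totally ordered by $\preceq$. In charts we use $\eta_k=b_k-1$ for the unit variables.

Let $x\neq0$ be a monomial times an element of $\cA$. It expands uniquely as a series of monomials with coefficients in $\R[[\eta]]$. By Dickson's lemma, every monomial in this series is a multiple, in the chart, of one of finitely many of them. So there is a largest one, which we call $\lm(x)$. In a finer chart, $x/\lm(x)$ is an algebraic power series. Hence $x\in\lm(x)\cA$. Note that $x$ need not be regular, since the coefficient of $\lm(x)$ may vanish at $\eta=0$.

\begin{lem}\label{lem-center}
Let $0\leq p\leq d$, and let $x$ be as above. Suppose that $D_kx\in G\cA$ for all $k>p$, where $G\prec\lm(x)$ is a monomial. Then $\lm(x)$ involves only $b_1,\dots,b_p$, and
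\[
 x\in\lm(x)\,\cA(b_1,\dots,b_p)+G\cA .
\]
\end{lem}

\begin{proof}
For a toric $b_k$, the derivation $D_k$ multiplies each term by its exponent of $b_k$. This gives the first assertion, and we may divide by $\lm(x)$.

Choose a chart in which $x=F(t,\eta)$, $G=t^a$, and all $D_kx/G$ with $k>p$ are Nash germs. Every term of $F$ that involves some $b_k$ with $k>p$, through an exponent or through $\eta_k$, is then divisible by $t^a$. By Taylor's formula, deleting the terms of degree less than $a_j$ in $t_j$ preserves Nash germs. Doing this for each $j$ gives $F=F_0+t^aF_1$, where $F_0$ and $F_1$ are Nash, and no term of $F_0$ is divisible by $t^a$. So $F_0$ involves only $b_1,\dots,b_p$.

The monomials $t^c$, $c\in\N^r$, that involve only these variables form a finitely generated monoid, by Gordan's lemma. Hence $F_0$ is a power series in a chart of $(b_1,\dots,b_p)$. It is algebraic over $\R(b)$. Comparing coefficients of $b_{p+1},\dots,b_d$ shows that it is algebraic over $\R(b_1,\dots,b_p)$. So $F_0\in\cA(b_1,\dots,b_p)$.
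\end{proof}

\subsection{Deriving Zero}

\begin{thm}\label{thm-zero}
Let $K$ have finite transcendence degree over $\R$, and let $w_1,\dots,w_n\in K$. Suppose that there are $\nu_i\geq0$ in $K$, not all zero, such that $\sum_i\nu_iw_i=0$, and $\sum_i\nu_iDw_i=0$ for every $\R$-linear derivation $D$ of $K$. Then $\{w_1,\dots,w_n\}\vdash0$.
\end{thm}

\begin{proof}
We may assume that no $w_i$ is $0$. Take a relation with minimal support, call its elements $x_0,\dots,x_{d+1}$, and number them so that $\nu_0|x_0|$ is maximal. Every proper subfamily of the vectors $(x_i,dx_i)$ is linearly independent. Dividing all $x_i$ by $|x_0|$ preserves the relation, so we may assume that $x_0=\pm1$ and $\nu_0=1$. Then $x_1,\dots,x_d$ are algebraically independent. The real closure of $\R(x_1,\dots,x_d)$ contains $x_{d+1}$, and it contains the $\nu_i$ because the relation is unique. We take this field as $K$. Apply Lemma~\ref{lem-prep}, with all $x_i$ and $\nu_i$ in $U$. Let $\cC$ be the set of elements derivable from the $x_i$.

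Put $D_0x=x$. By Euler's identity, $D_0$ obeys the chain rule for germs that are homogeneous of degree one. Given monomials $W_0\succeq\dots\succeq W_d$, called \emph{weights}, we say that $x$ has \emph{level} $\omega$, where $\omega$ is a monomial, if $D_kx\in\omega W_k\cA$ for $0\leq k\leq d$. Its \emph{slope} at that level is
\[
 \bigl(\st(D_kx/(\omega W_k))\bigr)_{0\leq k\leq d}\in\R^{d+1}.
\]
A \emph{frame} is a finite family of elements of $\cC$, each with a level, whose slopes positively span $\R^{d+1}$.

Take $W_0=1$, and take the other weights from Lemma~\ref{lem-prep}. For each $k\geq1$ there is an $i$ with $W_k\asymp\nu_iD_kx_i\preceq\nu_ix_i\preceq1$, so the weights are ordered. Give $x_i$ the level $\lm(1/\nu_i)$. The slope of $x_0$ is $(\pm1,0,\dots,0)$, so by Lemma~\ref{lem-prep}(2) the slopes of $x_0,\dots,x_d$ are independent. The relation gives a strictly positive dependence among all $d+2$ slopes. Thus the $x_i$ form a frame, and all its members are regular.

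We describe a \emph{round}, which starts from a frame. If all weights are equal, the round derives $0$. Otherwise it yields a frame for weights that take one value fewer. This proves the theorem.

Let $W=W_0=\dots=W_p$ be the largest weight, with $p$ maximal. Let $W'=W_{p+1}$, or $W'=0$ if $p=d$, and let $\ve=W'/W$. We call $b_1,\dots,b_p$ the \emph{block}. The coordinates $0,\dots,p$ of a slope are its \emph{head}, and the remaining ones are its \emph{tail}. Let $\pi$ be the projection onto the coordinates of the toric variables of the block.

\smallskip\noindent\emph{Step 1: main and flat members.}
Let $\cB$ be the group of positive regular $u$ with $D_ku/u\in(W_k/W)\cA$ for $1\leq k\leq d$. It is closed under rational powers. The map
\[
 e(u)=\bigl(\st(WD_ku/(W_ku))\bigr)_{1\leq k\leq d}
\]
is a homomorphism from $\cB$ to $\R^d$. For $u\in\cB$, the monomial $\lm(u)$ is a block monomial, with exponent vector $\pi e(u)$. The element $\pm u$ has level $\lm(u)/W$, and its slope is a positive multiple of $\pm(1,e(u))$.

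Call a member $x$ of the frame \emph{main} if coordinate $0$ of its slope is non-zero, and \emph{flat} otherwise. If $x$ is main, of level $\omega$, then $|x|\in\cB$ and $\lm(x)=\omega W$. If $x$ is flat, then $x=\omega WF$ with $F\in\cA$ infinitesimal. For a toric $b_k$, every element of $D_k\cA$ is infinitesimal. So $\pi$ vanishes on flat slopes.

Consider the ratios $\mu_{xx'}=x/|x'|$, for main members $x>0>x'$. A non-negative combination of slopes whose coordinate $0$ vanishes can be regrouped, by matching positive main members with negative ones. So $\R^d=\{0\}\times\R^d$ is positively spanned by the $e(\mu_{xx'})$ and the flat slopes. This has two consequences. First, the rational vectors $\pi e(\mu_{xx'})$ positively span the range of $\pi$. Second, the space $Z=\R^d\cap\ker\pi$ is positively spanned by the flat slopes together with the $e(\mu)$, for $\mu$ in a finite set $M$ of products of the $\mu_{xx'}$, each with $\mu\asymp1$.

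\smallskip\noindent\emph{Step 2: elements of prescribed size.}
All elements produced in this step are, up to sign, products of rational powers of the $|x|$ with $x$ main. In particular, they lie in $\pm\cB$.
\begin{enumerate}[(a)]
\item \emph{For each block monomial $\gamma$ there is a pair with ratio $\asymp\gamma$, whose members are at most the largest $|x|$ with $x$ main.} By Step~1, $\gamma\asymp\prod\mu_{xx'}^{q_{xx'}}$ with rational $q_{xx'}\geq1$. Apply Lemmas~\ref{lem-power} and~\ref{lem-prod}.
\item \emph{There are pairs with $P\asymp N$ that are $\preceq$ any given block monomial.} Take pairs from (a) with ratios $\asymp\gamma$ and $\asymp1/\gamma$, for a small enough $\gamma$. Multiply them by Lemma~\ref{lem-prod}.
\item \emph{For each finite set $\Gamma$ of block monomials there is a block monomial $s$, which can be taken $\preceq$ any given one, such that for every $\gamma\in\Gamma$ the set $\cC$ has a positive and a negative element $\asymp s\gamma$.} After rescaling $\Gamma$, we may assume that all $\gamma\preceq1$. Take pairs $(P',N')$ and $(P'',N'')$ with ratios $\asymp\gamma$ and $\asymp1/\gamma$. By (b), take a pair $(P,N)$, with $P\asymp N$, that is $\preceq$ all their members, for all $\gamma\in\Gamma$. Then (mul) gives $PP'/N'$ and $-NN''/P''$, and we take $s=\lm(P)$.
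\end{enumerate}

In the first round we use (b) to fix a pair $(P_1,N_1)$ in $\cB$, with $P_1\asymp N_1$. The group $\cB$ will only grow from round to round, so this pair stays in it. We maintain the invariant that \emph{every member of the frame that is not regular is $\preceq N_1$}.

\smallskip\noindent\emph{Step 3: a common scale.}
Let $x$ be flat, of level $\omega$, and let $u\in\cB$. By the product rule, $ux$ has level $\omega\lm(u)$. Its slope is that of $x$, up to a positive factor, because $x/(\omega W)$ is infinitesimal. If $x$ is regular, the same holds for $-u/x$, at level $\omega\lm(u)/\lm(x)^2$. By the invariant, a flat $x\succ N_1$ is regular. Using (mul), we replace it by $-P_1^2/x$ if $x<0$, and by $-N_1^2/x$ if $x>0$. So we may assume that all flat members are $\preceq N_1$.

Call a flat $x$ of level $\omega$ \emph{ready} if $x\in\omega W'\cA$. The slope of a ready member has head $0$. Apply Lemma~\ref{lem-center}, with $G=\omega W'$, to the main members, to $P_1$ and $N_1$, and to the flat members that are not ready. (For $p=d$ nothing is needed.) Each of them has a block monomial as $\lm$, and satisfies
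\begin{equation}\label{eq-center}
 x\in\lm(x)\,\cN+\omega W'\cA,
\end{equation}
where $\cN$ is the ring of Nash germs in one suitable chart $\xi=(t,\eta)$ of the block. The ring $\cN+\ve\cA$ is closed under rational powers of its positive units. So all elements produced by Step~2 satisfy (\ref{eq-center}) as well, in the same chart.

Apply (c) to the set consisting of $1$, the $t_l$, and $\lm(N_1)/\lm(x)$ for each flat $x$ that is not ready. Take $s$ to be $\preceq N_1$, $\preceq$ all these $\lm(x)$, and $\preceq$ the members of pairs with ratios $\mu\in M$. We obtain the following elements of $\cC$.
\begin{enumerate}[(i)]
\item Elements $P_0$ and $-N_0$, with $P_0,N_0\in\cB$ of size $s$, and the elements $P_0\mu^i$ for $\mu\in M$. The latter come from $i$ applications of (mul), where $i$ is a large integer. We give them all the level $s/W$.
\item For each $t_l$, a positive and a negative element of size $st_l$. We give them the level $s/W$, at which their slope is $0$.
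\item For each flat $x$ that is not ready, an element $x^*$ with $\lm(x^*)=s$. To get it, take $y\in\cC$ of size $s\lm(N_1)/\lm(x)$, with the sign of $x$. By (mul), let $x^*=xy/N_1$ if $x>0$, and $x^*=x|y|/P_1$ if $x<0$. It has level $\omega s/\lm(x)\succeq s/W$, and the slope of $x$ up to a positive factor.
\end{enumerate}
List these elements as $y_j$, with levels $\omega_j\succeq s/W$. By (\ref{eq-center}),
\begin{equation}\label{eq-scale}
 y_j\in s\,\Theta_j(\xi)+\omega_jW'\cA,\qquad\text{with }\Theta_j\in\cN\text{ and }\omega_jW'\prec s .
\end{equation}

The slopes of the $y_j$ and of the ready members lie in $Z'=Z\oplus\R\,(1,e(P_0))$. For large $i$ they positively span $Z'$, even without those in (ii). Indeed, the slope of $P_0\mu^i$ is a positive multiple of $(0,e(\mu))+(1,e(P_0))/i$. The limits of these vectors and the flat slopes positively span $Z$, and the slopes of $P_0$ and $-N_0$ lie on opposite sides of $Z$.

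Let $J$ be the set of $j$ with $\omega_j=s/W$, and let $c_j\in\R^{p+1}$ be the jet of $\Theta_j$. For $j\notin J$, the slope of $y_j$ has head $0$. For $j\in J$, by (\ref{eq-scale}), the slope agrees with $c_j$ in coordinate $0$ and in the coordinates of the unit variables of the block. The space $Z'$ projects onto these coordinates. The jets of the elements in (ii) are positive and negative multiples of the unit vectors for the $t_l$. Therefore the $c_j$, $j\in J$, positively span $\R^{p+1}$.

\smallskip\noindent\emph{Step 4: cancelling the block.}
Let $\tau\in\R^{d-p}$. The vector with head $0$ and tail $\tau$ lies in $Z'$. Write it as a combination, with positive coefficients, of the slopes of the $y_j$ and of the ready members. Let $\lambda_j$ be the coefficient of $y_j$. Only the $j\in J$ contribute to the head. So we can choose the positive coefficients of the elements in (ii) to get $\sum_{j\in J}\lambda_jc_j=0$.

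Lemmas~\ref{lem-cone} and~\ref{lem-smooth} give an element $z=F((y_j)_{j\in J})\in\cC$. Since $F\circ\Theta=0$, it follows from (\ref{eq-scale}) that
\[
 z\in(s/W)\,W'\cA .
\]
If $p=d$, then $z=0$ and we are done. Otherwise, by the chain rule, $z$ has level $s/W$, and its slope is the combination of the slopes of the $y_j$, $j\in J$, with the coefficients $\lambda_j$. We keep these elements $z$, for $\tau$ ranging over the unit vectors and their negatives.

For $h\notin J$, choose positive coefficients with $c_h+\sum_{j\in J}\lambda_jc_j=0$. The same two lemmas, applied to $y_h$ and the $y_j$, $j\in J$, give an element $z_h\in\cC\cap\omega_hW'\cA$. It has level $\omega_h$. It has the slope of $y_h$, because the other arguments have a smaller level.

The elements $z$, the elements $z_h$ and the ready members thus have tails that positively span $\R^{d-p}$. Each lies in $\omega W'\cA$, where $\omega$ is its level. Now lower the weights $W_0,\dots,W_p$ to $W'$. These elements keep their levels and their tails. A member of the old frame, of level $\omega$, has level $\omega W/W'$ for the new weights, with the same head as before and with tail $0$. These heads positively span $\R^{p+1}$. So the two families together form a frame for the new weights. All its new members are $\preceq N_1$, and the new group $\cB$ contains the old one. This completes the round.
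\end{proof}

\subsection{From Points to Functions}

We now combine local tests. An \emph{amalgam} of $x\in K^n$ and $z\in K'^n$ is a couple of tuples, in one field, that have the types of $x$ and of $z$; we again call them $x$ and $z$. For a set $J$ of indices, $x_J$ is the corresponding subtuple. The connectedness argument in the next proof is of the kind used for monotone cells in \cite{BGVo}.

\begin{lem}\label{lem-vertex}
If no amalgam has $x\leq z$, there is a non-empty $J$ such that no amalgam has $x_J\leq z_J$, and some amalgam has $x_J\geq z_J$.
\end{lem}

\begin{proof}
Let $\cL$ be the set of sign vectors of $x-z$ in amalgams. Call two sign vectors adjacent if no coordinate is positive in one and negative in the other. For disjoint sets $I$ and $I'$, let $\cL(I,I')$ consist of the $\sigma\in\cL$ with $\sigma_I=0$ and $\sigma_{I'}\leq0$. We show by induction on $|I'|$ that this graph is connected or empty.

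Let $I'=\emptyset$, and fix an amalgam with $x_I=z_I$. The amalgams with this property are, up to isomorphism, the amalgams over the real closure $R$ of $\R(x_I)$. By compactness there are semi-algebraic sets $A\ni x$ and $B\ni z$ over $R$, such that the sign vectors that occur on $A\times B$ are exactly those in $\cL(I,\emptyset)$. By cell decomposition we may take $A$ and $B$ to be cells. Any two points of $A\times B$ are then joined by a semi-algebraic path, and the sign vectors along it form a walk.

Now let $i\in I'$. Join two vectors of $\cL(I,I')$ by a walk in $\cL(I,I'\setminus\{i\})$. Each maximal stretch with $\sigma_i>0$ lies between two vectors with $\sigma_i=0$. Replace it by a walk in $\cL(I\cup\{i\},I'\setminus\{i\})$. This proves connectedness.

Let $J$ be minimal such that no amalgam has $x_J\leq z_J$; say $J=\{1,\dots,m\}$. We show by descending induction on $h$ that for each $i\leq h$ there is a vector
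\[
 \sigma^i\in\cL(\{h+1,\dots,m\},\ \{1,\dots,h\}\setminus\{i\}).
\]
Such a vector necessarily has $\sigma^i_i>0$. For $h=m$, this is the minimality of $J$. For $i<h$, join $\sigma^i$ to $\sigma^h$ in $\cL(\{h+1,\dots,m\},\{1,\dots,h-1\}\setminus\{i\})$. Since $\sigma^i_h\leq0<\sigma^h_h$, the walk contains a vector with $\sigma_h=0$, as needed for $h-1$. For $h=1$ we get an amalgam with $x_1>z_1$, and with $x_j=z_j$ for $2\leq j\leq m$.
\end{proof}

\begin{lem}\label{lem-separate}
Let $f$ be healthy and semi-algebraic. Let $x\in K^n$ and $z\in K'^n$ satisfy $f(x)>0>f(z)$. Then some test accepts $x$ and rejects $z$.
\end{lem}

\begin{proof}
Acceptance and rejection depend only on types, and are invariant under scaling. So we may multiply $x$ and $z$ by new elements that are larger than all of $K$ and $K'$, respectively. Put $x'=x-f(x)/2$ and $z'=z-f(z)/2$. Then $f(x')>0>f(z')$, so no amalgam has $x'\leq z'$. Take $J$ from Lemma~\ref{lem-vertex}.

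No amalgam has $\lambda x'_J\leq z'_J$ with $\lambda>0$. Otherwise, multiply both tuples by a new, infinitely large $\Lambda$. By our initial scaling, $\Lambda\lambda x'$ and $\Lambda z'$ have the types of $x'$ and $z'$, which contradicts the choice of $J$. By compactness, there is a real semi-algebraic set $A\ni x'$ such that $z'_J$ is not in
\[
 C=\{y\in\R^J\mid y\geq\lambda a_J\text{ for some }a\in A\text{ and }\lambda>0\}.
\]
The set $C$ is semi-algebraic, upward closed, and closed under positive scaling. So its boundary $\partial C$ is closed under positive scaling, and has no two points $y<y'$. In an amalgam with $x'_J\geq z'_J$, the segment from $z'_J\notin C$ to $x'_J\in C$ meets $\partial C$ in a point $w$.

Let $u$ be a transcendence basis of $\R(w)$ over $\R$. Then $w=\phi(u)$, where $\phi$ is a semi-algebraic $C^1$ map from an open set containing $u$ into $\partial C$. We claim that the vectors $(\phi_i(u),\nabla\phi_i(u))$, $i\in J$, have a non-trivial non-negative dependence. If not, Gordan's theorem gives $c$ and $\tau$ with $c\,\phi(u)+d\phi(u)\tau>0$. By transfer, this inequality also holds for some real $u$, $c$ and $\tau$. For these, and small $h>0$, we get $(1+hc)\,\phi(u+h\tau)>\phi(u)$, with both points in $\partial C$. This is impossible.

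So Theorem~\ref{thm-zero} applies to $w$. By Lemma~\ref{lem-sound}, some test accepts all points above $w$ and rejects all points below $w$. In the amalgam, $x=x'+f(x')$ and $z=z'+f(z')$ satisfy $x_J>w>z_J$.
\end{proof}

\paragraph{Removing the coins.}

\begin{lem}\label{lem-coin}
For every algebraic $\lambda\in(0,1)$, a binary game computes $\lambda k_1+(1-\lambda)k_2$.
\end{lem}

\begin{proof}
Let $c=(1-\lambda)/\lambda$. We first derive $0$ from $\{c,-1\}$, in the field $\R$, using only rational scalars. Define $\|\cdot\|$ as in Lemma~\ref{lem-smooth}, for $y=(c,-1)$ and for such derivations. Then (\ref{eq-absorb}) and (\ref{eq-cost}) hold for rational $\lambda_j$ and $\delta$.

Let $Q$ be a rational polynomial with $Q(c)=0$ and $Q'(c)>0$. Take a small rational $\delta$, and a rational $r$ with $|c-r|<\delta$. By (\ref{eq-cost}), with $N=1$, we have $\|(c-r)^j\|=O(\delta)$ for $2\leq j\leq\deg Q$. Taylor's formula gives
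\[
 0=Q'(r)\cdot c+\bigl(rQ'(r)-Q(r)\bigr)\cdot(-1)+\sum_{j\geq2}\frac{Q^{(j)}(r)}{j!}(c-r)^j .
\]
As $\delta\to0$, the first two coefficients tend to positive limits. So (\ref{eq-absorb}) derives $0$.

Lemma~\ref{lem-sound} gives a test $T$ with rational coins. By scaling, $T$ accepts $x$ if $x_1+cx_2>0$ and $x_1>0$, and it rejects $x$ if $x_1+cx_2<0$ and $x_2<0$. The negated derivation gives a test $T'$. It accepts $x$ if $x_1+cx_2>0$ and $x_2>0$, and it rejects $x$ if $x_1+cx_2<0$ and $x_1<0$. So $\max(\min(T,x_1),\min(T',x_2))$ satisfies (\ref{eq-goal}). Close it, and replace its rational coins by binary games.
\end{proof}

We can now prove the main result. The passage from two points to a finite lattice combination is the one used for Pierce--Birkhoff rings in \cite{Mad}.

\begin{thm}\label{thm-main}
Let $f:\R^n\to\R$.
\begin{enumerate}[\em(1)]
\item If a game with exits computes $f$, then $f$ is healthy and semi-algebraic. If the transition probabilities are rational, then $f$ is semi-algebraic over $\Q$.
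\item If $f$ is healthy and semi-algebraic, then a binary game with coins computes $f$.
\item If $f$ is healthy and semi-algebraic over $\Q$, then a binary game computes $f$.
\end{enumerate}
\end{thm}

\begin{proof}
For the first assertion, least solutions in a common interval are monotone in the input. Solutions are preserved by $v\mapsto\alpha v+\beta$. Being a solution is a first-order property, with the transition probabilities as parameters.

For the second assertion, fix a type $x$ with $f(x)>0$. By Lemma~\ref{lem-separate}, every type with $f<0$ is rejected by a test that accepts $x$. By compactness, finitely many of these tests suffice. Their minimum is a test $T_x$ that accepts $x$ and rejects all points with $f<0$. By compactness again, finitely many of the $T_x$ together accept all points with $f>0$. Their maximum satisfies (\ref{eq-goal}), and closing it gives the game.

For the third assertion, fix the graph of this game. The statement that a tuple of biases makes it compute $f$ is first-order, with rational parameters. It has a real solution, and hence an algebraic one. Replace each coin by the game of Lemma~\ref{lem-coin}. Every solution of the resulting binary game restricts to a solution of the game with coins.
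\end{proof}

\subsection{The Quantitative $\mu$-calculus}

We use the syntax and semantics of \cite{dAMRS}. Formulas take values in $[0,1]$, and $\pre_1$ denotes $\Pre_1$. By the minimax theorem, $\pre_2(\psi)$ can be written as $\neg\pre_1(\neg\psi)$. Let $\mathit{old}$ be a new observation variable. Let $\varphi^*$ be the result of replacing each subformula $\pre_1(\psi)$ of $\varphi$ by
\[
 \pre_1\bigl(\mu Y.\,((\mathit{old}\wedge\psi^*)\vee(\neg\mathit{old}\wedge\pre_1(Y)))\bigr),
\]
with $Y$ fresh.

\begin{cor}\label{cor-two}
For every game structure $G$ there is a game structure $G'$, with two moves per player, whose states include those of $G$, and such that at each state of $G$ every closed formula $\varphi$ has the same value in $G$ as $\varphi^*$ has in $G'$. If $G$ has rational probabilities, then $G'$ can be taken deterministic, and can be computed from $G$. For each fixed bound on the number of moves of $G$, this takes polynomial time.
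\end{cor}

\begin{proof}
For each state $s$ of $G$, Theorem~\ref{thm-main} gives a game that computes $k\mapsto\Pre_1(k)(s)$. Identify its exits with the states of $G$, and let $s$ move to its output state. Let $\mathit{old}$ be $1$ on the states of $G$, and $0$ elsewhere. The fixpoint in the translation is a solution of each of these games, for the input given by $\psi^*$. The claim follows by induction on formulas, for variable valuations that agree on the states of $G$.

In the rational case, we can find the games by enumeration, since it is decidable whether a given game computes a given semi-algebraic function. For a bounded number of moves, use one fixed game for each matrix size. Attach to its exits fair-coin samplers of the distributions $\delta(s,a_1,a_2)$; these have polynomial size.
\end{proof}

A \emph{binary term} is built from variables with the connective $\val\mat\cdot\cdot\cdot\cdot$ and the binders $\mu$ and $\nu$, and is interpreted in $[0,1]$.

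\begin{cor}
The functions $[0,1]^n\to[0,1]$ denoted by binary terms are exactly the functions $k\mapsto F(k,0,1)$, where $F:\R^{n+2}\to\R$ is healthy and semi-algebraic over $\Q$.
\end{cor}

\begin{proof}
Given $F$, take a binary game that computes it. By Beki\v c's lemma \cite{AN}, its least solution in $[0,1]$ is denoted by nested $\mu$-terms. The constants $0$ and $1$ are $\mu Y.Y$ and $\nu Y.Y$.

Conversely, given a term, let $F(k,a,b)$ be its value at $k$ when fixpoints are taken in the interval spanned by all $n+2$ arguments. This function is definable over $\Q$, and it commutes with increasing affine maps. Picard iterations start at the ends of the interval, so by induction on the term $F$ is monotone.
\end{proof}

\section{Discussion}

Our games contain cycles that the players may follow forever, although the value does not depend on such plays. One might hope to avoid them. Call a game \emph{stopping} if every pair of stationary strategies reaches an exit with probability one, from every state. Games that last one round are stopping, and their transformers are piecewise rational \cite{SS}. It is tempting to guess that healthiness and piecewise rationality characterize the one-round transformers, or at least suffice for a stopping game. Both guesses are wrong.

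\begin{thm}
There is a healthy, piecewise rational function $f:\R^4\to\R$, semi-algebraic over $\Q$, that no stopping game computes, whatever its number of moves.
\end{thm}

\begin{proof}
On the cone $0\leq X,Y\leq h$, let $\phi=\min(Y,\,X^3/(hY))$, with $\phi=0$ for $Y=0$. Where $X^3\leq hY^2$, the partial derivatives of $X^3/(hY)$ are at most $3$ in absolute value. So $\phi$ is Lipschitz. Let $h=\max(k_4-k_3,0)$. Let $X$ and $Y$ be $k_1-k_3$ and $k_2-k_3$, truncated to $[0,h]$. For a small rational $\ve>0$, the function $f=\frac14\sum_ik_i+\ve\phi$ is healthy. On the arc $k(t)=(t^4,\,t^6+t^7,\,0,\,1)$, for small $t>0$, we have $\phi=t^6/(1+t)$.

Suppose that a stopping game computes $f$. Choose, semi-algebraically in $t$, a solution $v(t)$ for $k(t)$, and optimal mixed moves $p(t)$ and $q(t)$ in the matrix games of all states. For small $t$, these moves have constant supports, and are convergent power series in $\tau=t^{1/N}$, for some $N$. By complementary slackness, both $v(t)$ and $v(t')$ are harmonic for the Markov chain given by $p(t)$ and $q(t')$. Let $a_i(\tau,\tau')$ be its exit probabilities from $o$. They are analytic at $(0,0)$, because the game is stopping. We obtain
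\[
 \ve\Bigl(\frac{t^6}{1+t}-\frac{t'^6}{1+t'}\Bigr)=(a_1-\tfrac14)(t^4-t'^4)+(a_2-\tfrac14)(t^6+t^7-t'^6-t'^7).
\]
This identity persists for small complex $\tau$ and $\tau'$. Put $\tau'=\zeta\tau$. If $\zeta^N=\sqrt{-1}$, the terms in $t^6$ give $a_2(0,0)-\frac14=\ve$. If $\zeta^N=-1$, the terms in $t^7$ give $a_2(0,0)-\frac14=-\ve$. This is a contradiction.
\end{proof}

The identity used in this proof places the value in the strict closure of the ring of the arc, in the sense of Lipman \cite{Lip}. The operation $yz/x$ of rule (mul) is the one that defines Arf rings in the same work. In our construction, the obstruction is overcome in Lemma~\ref{lem-power}, where a cycle with an infinitesimal exit probability extracts a root.

\section{Conclusions}

Finite deterministic games with two moves per player compute exactly the healthy functions that are semi-algebraic over $\Q$. With biased coins they compute all healthy semi-algebraic functions. Thus, when a round may be replaced by a game with cycles, larger sets of moves add nothing to the valuation transformers that concurrent games can express. Neither do teams, nor semi-algebraic uncertainty about the transition probabilities.

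Our proof uses compactness and gives no bound on the number of states. We do not know how many binary states the value of an $m\times m$ matrix requires, nor whether this particular function requires cycles. An intrinsic description of the transformers of one-round games, and of stopping games, also remains to be found.

\end{document}
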